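# A HÖLDER THRESHOLD FOR THE EFFECT OF INERTIA ON THE MEAN-SQUARE RESIDUAL OF A MANN-TYPE METHOD FOR HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the inertial term can speed up the coupled Mann-type algorithm of Nnakwe, Izuchukwu and Ifebude for the equation $u+KFu=0$ in a real Hilbert space. Each of $F$ and $K$ is the sum of a $\nu$-Hölder gradient of a convex function and a monotone $\lambda$-Lipschitz map. Speed is measured by the worst-case sum $\mathcal S_N$ of the first $N$ squared residuals, for normalized data. The parameters lie in $(0,1)$, except that inertia may be absent, and they are required to give convergence.

For $\nu>1/2$, the infimum of the asymptotic constants in $\mathcal S_N=O(\log N)$ is $(1+\lambda)^2$, whether or not inertia is allowed. For $\nu<1/2$ and step sizes of power type, inertia improves the exponent of $\mathcal S_N$. The optimal exponent is $1-2\nu$ if the inertial coefficients stay away from $1$. Without that restriction it is $(1-2\nu)/(1+2\nu)$ when $\nu\ge1/6$, and at most $1-3\nu$ when $\nu<1/6$.

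*Key words and phrases.* Monotone maps, Hammerstein equations, inertia, lower bounds.

*2020 Mathematics Subject Classification.* Primary: 47J25. Secondary: 47H05, 47H30.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. A map $T:\mathcal H\to\mathcal H$ is *monotone* if $\langle Tu-Tv,u-v\rangle\ge0$ for all $u,v$. The Hammerstein integral equation
$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0$$
has the operator form
$$u+KFu=0. \tag{1.1}$$
The product of two monotone maps need not be monotone. For this reason, Chidume and Zegeye [5] worked on $\mathcal H\times\mathcal H$ with the monotone map
$$A(u,v)=(Fu-v,\;Kv+u),$$
whose zeros are the pairs $(u,Fu)$ with $u$ a solution of (1.1). Their algorithm, and that of Ofoedu and Onyi [14], apply to $A$ a regularized iteration of the kind introduced by Bruck [1].

Nnakwe, Izuchukwu and Ifebude [13] added an inertial term, a device going back to Polyak [15]. With $w_n=(u_n,v_n)$, their algorithm reads
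$$\begin{cases}\hat w_n=w_n+\beta_n(w_n-w_{n-1}),\\ w_{n+1}=\hat w_n-\xi_n(A\hat w_n+\theta_n\hat w_n),\end{cases}\qquad n\ge1. \tag{1.2}$$
They state the following result, which is not used below.

**Theorem 1.1** ([13]). *Let $F,K:\mathcal H\to\mathcal H$ be maximal monotone and let (1.1) be solvable. Suppose that $\xi_n,\theta_n,\beta_n\in(0,1)$, that $\sum\xi_n\theta_n=\infty$, and that $\theta_n$, $\xi_n/\theta_n$ and $(\theta_{n-1}-\theta_n)/(\xi_n\theta_n^2)$ tend to zero. Suppose also that $\xi_n\le\gamma_0\theta_n$ and $\beta_n\le\gamma_0\xi_n^3\theta_n$ for a suitable $\gamma_0>0$. Then $\{u_n\}$ converges strongly to a solution of (1.1).*

*Remark 1.1.* This theorem gives no rate, and its conditions force $\beta_n\to0$. The advantage of inertia is supported in [13] by two experiments, but the algorithms compared there also have different regularization weights. It is therefore natural to ask what inertia can gain when all three sequences are chosen as well as possible.

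Without inertia, (1.2) is also known as anchored gradient descent [16]. For monotone Lipschitz maps, its residual is $O(n^{-1/2})$ by results of Chen [3] and Surina et al. [18]; see Cai and Zheng [2] for inclusions. The bound in [3] is $24LR/\sqrt{n+3}$, where $L$ is the Lipschitz constant and $R$ is the distance from the starting point and anchor to a solution. The failure of forward steps on rotations, and remedies using negative parameters, are studied in [7, 17]. The methods of [4, 9] accelerate the gradient part of a monotone map, but they evaluate that part and the remainder at different points. Algorithm (1.2) makes a single evaluation of $A$ per step.

In this paper we measure the residuals at the points where the maps are evaluated:
$$r_n=\|A\hat w_n\|,\qquad S_N=\sum_{n=1}^N r_n^2.$$
We take $F$ and $K$ to be sums of $\nu$-Hölder convex gradients and monotone Lipschitz maps, and show that the worst-case effect of inertia changes at $\nu=1/2$.

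- For $\nu>1/2$, no convergent choice of parameters in $(0,1)$ improves even the leading constant of $S_N$. In the Lipschitz case we also find the optimal asymptotic constant in the last-iterate rate $n^{-1/2}$ of [2, 3, 18].
- For $\nu<1/2$ and step sizes of power type, inertia improves the exponent of $S_N$, but only if $\limsup\beta_n=1$. Theorem 1.1 excludes this regime. We determine the improved exponent for $1/6\le\nu<1/2$.

We know of no earlier lower bound for (1.2) with arbitrary time-varying inertia and regularization.

## 2. Preliminaries

**Definition 2.1.** Let $0<\nu\le1$ and $\lambda\ge0$. The class $\mathcal C(\nu,\lambda)$ consists of the problems $(\mathcal H,F,K,w_0,w_1)$ with the following properties:

1. $F=\nabla\Phi_1+F_1$ and $K=\nabla\Phi_2+K_1$, where $F_1,K_1$ are monotone and $\lambda$-Lipschitz on $\mathcal H$.
2. Each $\Phi_j:\mathcal H\to\mathbb R$ is convex and differentiable, with $\|\nabla\Phi_j(u)-\nabla\Phi_j(v)\|\le\|u-v\|^\nu$.
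3. The map $A$ has a zero, and $\|w_0\|,\|w_1\|,\|w^*\|\le1$, where $w^*$ is the zero of least norm.

We write $L=1+\lambda$, and $\mathcal S_N$ for the supremum of $S_N$ over this class.

Thus $A=D+M$, where $M$ is monotone and $L$-Lipschitz, and $D$ is the gradient of $\Phi(u,v)=\Phi_1(u)+\Phi_2(v)$. The map $D$ is $\nu$-Hölder with constant at most $2$.

Being continuous and monotone, $A$ is maximal monotone. Hence $I+sA$ is bijective for $s>0$ [10], the zero set is closed and convex, and the graph is sequentially weak-strong closed.

**Definition 2.2.** A *schedule* consists of sequences $\xi_n,\theta_n\in(0,1)$ and $\beta_n$, where either $\beta_n\in(0,1)$ for all $n$ (an *inertial* schedule) or $\beta_n=0$ for all $n$ (a *plain* schedule). It is *admissible* if $\{w_n\}$ converges strongly to a zero of $A$ for every problem in $\mathcal C(\nu,\lambda)$. It has *power steps* if $n^a\xi_n$ has a finite positive limit for some $a>0$. Its *exponent* is
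$$\sigma=\limsup_{N\to\infty}\frac{\log\mathcal S_N}{\log N}.$$

The positive constants $c,C$, and the meaning of "large $n$", may depend on $\nu$, $\lambda$ and the schedule, but not on the problem. Since $\|Aw\|\le2\|w-w^*\|^\nu+L\|w-w^*\|$, any fixed number of iterates is bounded uniformly over the class. It therefore suffices to specify a schedule for large $n$. For any sequence, a hat denotes the extrapolation in (1.2).

**Lemma 2.1** ([19]). *Let $a_n\ge0$ and $a_{n+1}\le(1-s_n)a_n+s_nb_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

The next lemma is standard; compare [6, 12].

**Lemma 2.2.** *Put $B(x,y)=\Phi(x)-\Phi(y)-\langle Dy,x-y\rangle$. Then*
$$0\le B(x,y)\le2\|x-y\|^{1+\nu},\qquad \langle Dx-Dy,x-y\rangle\ge c\|Dx-Dy\|^{1+1/\nu}.$$

*Proof.* The first pair of inequalities follows from convexity and integration along a segment. If $\Delta=Dx-Dy\ne0$ and $s>0$, then
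$$0\le B(x-s\Delta/\|\Delta\|,y)\le B(x,y)-s\|\Delta\|+2s^{1+\nu}.$$
Take $s=(\|\Delta\|/4)^{1/\nu}$ and use $\langle\Delta,x-y\rangle=B(x,y)+B(y,x)$. □

The following lemma is the source of our bound for arbitrary inertia. It tracks the distance from the origin to the ray along which the iterate is moving.

**Lemma 2.3.** *Let $\Xi\ge2$. For $n\ge n_0$, let $\tilde\beta_n\ge0$, $0<\tilde\xi_n\le\Xi$ and $\varepsilon_n\in\mathbb R$ with $|\varepsilon_n|\le1/(2\Xi)$. Define complex numbers by $R_{n_0-1}=R_{n_0}=1$ and*
$$Y_n=R_n+\tilde\beta_n(R_n-R_{n-1}),\qquad R_{n+1}=\big(1-\tilde\xi_n(\varepsilon_n+i)\big)Y_n. \tag{2.1}$$
*Then, for $n\ge n_0$,*
$$\operatorname{Im}(R_{n-1}\overline{R_n})\ge0,\qquad |Y_n|^2\ge\prod_{j=n_0}^{n-1}(1+\varepsilon_j^2)^{-1}.$$

*Proof.* Let $\phi_0=\arctan(1/(2\Xi))$, and consider the convex cone
$$\mathcal K=\{te^{-i\phi}:t\ge0,\ 0\le\phi\le\pi/2+\phi_0\}.$$
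If $z\in\mathcal K$ and $s\ge0$, then $1+sz\in\mathcal K\setminus\{0\}$. Also $z/(1+sz)\in\mathcal K$, as one sees by taking reciprocals.

Put $\delta_n=R_n-R_{n-1}$ and $k_n=-\tilde\xi_n(\varepsilon_n+i)\in\mathcal K$. We claim that $R_n\ne0$ and $\delta_n/R_n\in\mathcal K$. This holds at $n_0$. Suppose it holds at $n$.

Then $Y_n/R_n\in\mathcal K\setminus\{0\}$. The number $1+k_n$ has real part at least $1/2$ and imaginary part in $[-\Xi,0]$, so its argument lies in $[-\pi/2+\phi_0,0]$. Thus $R_{n+1}/R_n$ is nonzero with argument in $[-\pi,0]$, which gives $\operatorname{Im}(\delta_{n+1}/R_{n+1})\le0$. Moreover,
$$\frac{\delta_{n+1}}{R_{n+1}}=\frac{\tilde\beta_n\delta_n/Y_n+k_n}{1+k_n}$$
is zero or has argument in $[-\pi/2-\phi_0,\pi/2-\phi_0]$. These two facts prove the claim, and with it the first assertion.

Now let $\mathcal R_n=\{R_n+s\delta_n:s\ge0\}$. Every point of $\mathcal R_{n+1}$ has the form
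$$R_n+W\delta_{n+1}=X+Wk_nY_n,\qquad W\ge1,\quad X=R_n+W\tilde\beta_n\delta_n\in\mathcal R_n.$$
Here $X/Y_n=1+(W-1)\tilde\beta_n\delta_n/Y_n\in\mathcal K\setminus\{0\}$. So the argument of $k_nY_n/X$ lies in $[-\pi/2-\arctan|\varepsilon_n|,\,2\phi_0]$. Since $2\phi_0<\pi/2$,
$$|X+Wk_nY_n|\ge|X|\cos(\arctan|\varepsilon_n|).$$
Hence $\operatorname{dist}(0,\mathcal R_{n+1})^2\ge\operatorname{dist}(0,\mathcal R_n)^2/(1+\varepsilon_n^2)$. Finally, $\mathcal R_{n_0}=\{1\}$ and $Y_n\in\mathcal R_n$. □

For the upper bounds we compare (1.2) with an implicit sequence, which is used only in the analysis.

**Lemma 2.4.** *Let $\gamma>1$, $\Theta>0$, $0<q\le1/2$, $\theta_n=\Theta n^{-q}$ and $h_n=\gamma/(n\theta_n)$. For a problem in $\mathcal C(\nu,\lambda)$, define*
$$p_1=0,\qquad p_{n+1}=p_n-h_ng_n,\qquad g_n=Ap_{n+1}+\theta_np_{n+1}.$$

(i) *We have $\|p_n\|\le2$, $\|g_n\|\le C\theta_n$, $\|p_{n+1}-p_n\|\le C/n$ and $\|Ap_{n+1}\|\le\theta_n+2\|g_n\|$. Moreover, $p_n\to w^*$.*

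(ii) *If $q=1/2$, then $\sum\|g_n\|^2\le C$ and $n\|g_n\|^2\to0$.*

*Proof.* (i) Put $e_n=p_n-w^*$. The inequality $\langle Ap_{n+1},e_{n+1}\rangle\ge0$ reads
$$(1+\gamma/n)\|e_{n+1}\|^2\le\langle e_n,e_{n+1}\rangle-(\gamma/n)\langle w^*,e_{n+1}\rangle. \tag{2.2}$$
By induction, $\|e_n\|\le1$. The same inequality gives $\theta_n\|p_{n+1}\|(\|p_{n+1}\|-1)\le\|g_n\|$. Hence $\theta_n\|p_{n+1}\|\le\theta_n+\|g_n\|$, which proves the bound on $Ap_{n+1}$.

Strong monotonicity of $A+\theta_nI$, applied at $p_n$ and $p_{n+1}$, gives
$$\langle g_n-g_{n-1},g_n\rangle\le-\frac\gamma n\|g_n\|^2-(\theta_{n-1}-\theta_n)\langle p_n,g_n\rangle. \tag{2.3}$$
Since $\theta_{n-1}\le(1+1/n)\theta_n$, we get $(1+\gamma/n)\|g_n\|\le\|g_{n-1}\|+2\theta_n/n$. As $\gamma>1$, induction yields $\|g_n\|\le C\theta_n$, and so $\|p_{n+1}-p_n\|\le C/n$.

In particular, $Ap_n\to0$, so all weak cluster points of $\{p_n\}$ are zeros of $A$. By the minimality of $w^*$, $\limsup\langle-w^*,e_n\rangle\le0$. From (2.2),
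$$(1+2\gamma/n)\|e_{n+1}\|^2\le\|e_n\|^2+(2\gamma/n)\langle-w^*,e_{n+1}\rangle,$$
and Lemma 2.1 gives $e_n\to0$.

(ii) We have $-2h_n\langle p_n,g_n\rangle\le\|p_{n+1}\|^2-\|p_n\|^2$, and the right side is $O(1/n)$. Also, $n(\theta_{n-1}-\theta_n)/h_n=\kappa+O(1/n)$, where $\kappa=\Theta^2/(2\gamma)$. Thus (2.3) gives
$$(n+2\gamma)\|g_n\|^2\le n\|g_{n-1}\|^2+\kappa(\|p_{n+1}\|^2-\|p_n\|^2)+C/n^2.$$
Summation gives $(2\gamma-1)\sum\|g_n\|^2\le C$. The same inequality shows that the bounded sequence $(n+1)\|g_n\|^2-\kappa\|p_{n+1}\|^2$ converges. Hence $n\|g_n\|^2$ converges, and summability forces its limit to be zero. □

## 3. Main Results

In the theorem below, none of the parameter relations of Theorem 1.1 is assumed.

**Theorem 3.1.** *Consider Algorithm (1.2) on $\mathcal C(\nu,\lambda)$.*

(i) *Every admissible schedule satisfies $\liminf\mathcal S_N/\log N\ge L^2$.*

(ii) *If $\nu>1/2$, then for every $\gamma>1$ some plain admissible schedule with power steps satisfies $\limsup\mathcal S_N/\log N\le\gamma L^2$. If $\nu=1/2$, some such schedule satisfies $\mathcal S_N=O(\log N)$.*

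(iii) *Let $\nu<1/2$. Among admissible schedules with power steps and $\sup\beta_n<1$, the least exponent is $1-2\nu$. A plain schedule attains it.*

(iv) *Let $\nu<1/2$. Every admissible schedule with power steps satisfies*
$$\sigma\ge\frac{1-2\nu}{1+2\nu}.$$
*If $\nu\ge1/6$, an inertial schedule of this kind attains the bound. If $\nu<1/6$, an inertial schedule of this kind has $\sigma\le1-3\nu$.*

The theorem follows from two lower bounds and two upper bounds.

### 3.1. Lower bounds

Regard $\mathcal H=\mathbb C^3$ as a real Hilbert space. The *test problem* is given by
$$u^*=\tfrac1{\sqrt2}(1,0,0),\quad v^*=-iu^*,\quad Fu=i\lambda(u-u^*)+v^*,\quad Kv=i\lambda(v-v^*)-u^*,$$
with initial points
$$u_0=\tfrac1{\sqrt2}(0,1,0),\quad u_1=\tfrac1{\sqrt2}(0,0,1),\quad v_0=-iu_0,\quad v_1=-iu_1.$$
It belongs to $\mathcal C(\nu,\lambda)$ for every $\nu$. When $\lambda=0$, both maps are constant, so the obstruction below comes from the coupling alone.

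**Proposition 3.2.** *Suppose that, for some schedule, $\{w_n\}$ converges to a zero of $A$ in the test problem.*

(i) *Then $\liminf S_N/\log N\ge L^2$.*

(ii) *If the schedule has power steps, then $\sum(\xi_n^{1/2}r_n^{3/2}+r_n^2/n)=\infty$. If also $\sup\beta_n<1$, then $\sum\xi_nr_n=\infty$.*

*Proof.* We proceed in three steps.

**Step 1. Elimination of the regularization.** We have
$$A(u,-iu)=\big(iL(u-u^*),\,L(u-u^*)\big),$$
so $v_n=-iu_n$ for all $n$. Write $\sqrt2\,u_n=(Z_n,P_n^{(1)},P_n^{(2)})$ and $\alpha_n=\xi_n\theta_n$. Then
$$Z_{n+1}=(1-\alpha_n)\hat Z_n-iL\xi_n(\hat Z_n-1),$$
while $P^{(1)}$ and $P^{(2)}$ are the fundamental solutions of
$$P_{n+1}=(1-\alpha_n-iL\xi_n)\hat P_n. \tag{3.1}$$
Furthermore,
$$r_n^2=L^2\big(|\hat Z_n-1|^2+|\hat P^{(1)}_n|^2+|\hat P^{(2)}_n|^2\big). \tag{3.2}$$
By hypothesis, $Z_n\to1$ and every solution of (3.1) tends to zero.

For large $n$, put $\rho_n=\operatorname{Re}Z_n$ and $\varepsilon_n=\operatorname{Im}\hat Z_n/\hat\rho_n$. Then
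$$\rho_{n+1}=(1-\alpha_n+L\xi_n\varepsilon_n)\hat\rho_n. \tag{3.3}$$
Fix $0<\Lambda<L^2$. Take $n_0$ so large that, for $n\ge n_0$,
$$\rho_{n-1},\hat\rho_n\in[0.9,1.1],\qquad |\varepsilon_n|\le1/(4L),\qquad \varepsilon_n^2\le r_n^2/\Lambda.$$

For an inertial schedule, (3.1) can be solved backwards. It therefore has a solution with $P_n=\rho_n$ at $n=n_0-1$ and $n=n_0$. Set $R_n=P_n/\rho_n$. For a plain schedule, prescribe only $P_{n_0}=\rho_{n_0}$ and set $R_{n_0-1}=1$.

In both cases, (3.1) and (3.3) show that $R_n$ satisfies (2.1), with
$$\tilde\beta_n=\frac{\beta_n\rho_{n-1}}{\hat\rho_n}\le2,\qquad \tilde\xi_n=\frac{L\xi_n\hat\rho_n}{\rho_{n+1}}\le2L,\qquad Y_n=\frac{\hat P_n}{\hat\rho_n}.$$

**Step 2. Proof of (i).** Since $P$ is a linear combination of $P^{(1)}$ and $P^{(2)}$, Lemma 2.3 and (3.2) give a number $c_0>0$ such that
$$r_N^2\ge c_0\,e^{-S_{N-1}/\Lambda},\qquad N\ge n_0.$$
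Consequently,
$$e^{S_N/\Lambda}-e^{S_{N-1}/\Lambda}\ge e^{S_{N-1}/\Lambda}r_N^2/\Lambda\ge c_0/\Lambda.$$
Thus $S_N\ge\Lambda\log N-O(1)$. Let $\Lambda\uparrow L^2$.

**Step 3. Proof of (ii).** The constants in this step do not depend on $n_0$. Put
$$E_n=|R_n|^2-|R_{n+1}|^2,\qquad J_n=\operatorname{Im}(R_n\overline{R_{n+1}})\ge0,$$
$$\pi_n=\tilde\beta_n(1-\tilde\xi_n\varepsilon_n)=\beta_n(1-\alpha_n)\rho_{n-1}/\rho_{n+1}.$$
Expanding (2.1) gives
$$E_n=\tilde\beta_nE_{n-1}+2\tilde\xi_n\varepsilon_n|Y_n|^2-\tilde\beta_n(1+\tilde\beta_n)|R_n-R_{n-1}|^2-|R_{n+1}-Y_n|^2,$$
$$J_n=\pi_nJ_{n-1}+\tilde\xi_n\operatorname{Re}(R_n\overline{Y_n}).$$
The two subtracted terms in the first identity add up to at least $\frac12|R_{n+1}-R_n|^2$.

Call $[s,N]$, with $s\ge n_0$, a *descent* if $E_{s-1}\le0$ and $E_s,\dots,E_N>0$. Consider a descent with $|R_N|\ge0.9|R_s|$, and rescale so that $|R_s|=1$. For $s\le n\le N$, we have $|R_{n-1}|\le1$ and $0.9\le|R_n|\le1$. Hence
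$$|Y_n|\le5,\qquad \operatorname{Re}(R_n\overline{Y_n})\ge\tfrac12,\qquad J_n\le|R_{n+1}-R_n|.$$
It follows that
$$E_n\le\pi_nE_{n-1}+C\xi_nr_n-\tfrac12J_n^2,\qquad J_n\ge\pi_nJ_{n-1}+c\xi_n. \tag{3.4}$$

Let
$$\Pi_{j,n}=\prod_{l=j+1}^n\beta_l(1-\alpha_l)\in[0,1],\qquad W_j=\sum_{n=j}^N\Pi_{j,n}.$$
By telescoping, $\prod_{l=j+1}^n\pi_l$ lies between $\Pi_{j,n}/2$ and $2\Pi_{j,n}$. Iterating and summing (3.4), with all indices in $[s,N]$, we obtain
$$1-|R_{N+1}|^2\le C\sum_lW_l\xi_lr_l-c\sum_kW_k\Big(\sum_{j\le k}\Pi_{j,k}\xi_j\Big)^2. \tag{3.5}$$

Observe that
$$\sum_{k\ge j}W_k\Pi_{j,k}^2=\sum_{j\le k\le n}\Pi_{j,k}\Pi_{j,n}\ge\tfrac12W_j^2.$$
So the last sum in (3.5) is at least $\frac12\sum_{l\le j}\xi_l\xi_j\Pi_{l,j}W_j^2$.

Keep only the terms with $0\le j-l\le\min\{W_l/2,l\}$. These indices satisfy $j\le N$, because $W_l\le N-l+1$. They satisfy $\xi_j\ge c\xi_l$, because the steps are of power type. Since $W_l\le j-l+\Pi_{l,j}W_j$, they also satisfy $W_j\ge\Pi_{l,j}W_j\ge W_l/2$. Therefore
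$$1-|R_{N+1}|^2\le\sum_l\big(CW_l\xi_lr_l-c\,\xi_l^2W_l^2\min\{W_l,l\}\big).$$
Maximizing each term over $W_l\ge0$ and undoing the rescaling gives
$$|R_{N+1}|^2\ge\Big(1-C\sum_{l=s}^N\omega_l\Big)|R_s|^2,\qquad \omega_l=\xi_l^{1/2}r_l^{3/2}+r_l^2/l. \tag{3.6}$$
If $\sup\beta_n<1$, then $W_l\le C$, and (3.6) also holds with $\omega_l=\xi_lr_l$.

Suppose, in either case, that $\sum\omega_l<\infty$. Choose $n_0$ so that $C\sum_{l\ge n_0}\omega_l\le0.1$. Then (3.6) gives $|R_{N+1}|\ge0.9|R_s|$. By induction on $N$, (3.6) holds for every descent. Outside descents $|R_n|$ does not decrease, so multiplying over successive descents gives $|R_n|^2\ge0.9$ for all $n\ge n_0$. This contradicts $P_n\to0$. □

Proposition 3.2 penalizes short steps. The next result penalizes long ones.

**Proposition 3.3.** *Let $\nu<1/2$, and let $n^a\xi_n$ have a finite positive limit, where $a>0$. Whatever the other parameters of the schedule,*
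$$\mathcal S_{2N}\ge cN^{1-2a\nu/(1-\nu)}\qquad\text{for large }N.$$

*Proof.* Put $\ell=(\xi_N/2)^{1/(1-\nu)}$, $\kappa=\frac12\ell^{\nu-1/2}$ and $\ell_n=\kappa^2\xi_n^2$, so that $\ell_N=\ell$. On $\mathcal H=\mathbb R$, take
$$F(s)=K(s)=\kappa\operatorname{sign}(s)\min\{|s|,\ell\}^{1/2}.$$
This function is nondecreasing, $w^*=0$, and
$$|F(s)-F(s')|\le\sqrt2\,\kappa\min\{|s-s'|,2\ell\}^{1/2}\le|s-s'|^\nu.$$

In this proof, $|\cdot|$ is the maximum norm on $\mathbb R^2$. If $|\hat w_n|\le\ell$, then each coordinate $s$ of $\hat w_n$ is sent by (1.2) to
$$s-\operatorname{sign}(s)\sqrt{\ell_n|s|},\quad\text{up to an error of at most }2\xi_n|\hat w_n|. \tag{3.7}$$
Take $N$ so large that $\ell_n\ge0.9\ell$ for $n\le N$, and that, for $n\ge N$,
$$\ell_n\le1.1\ell,\qquad |\ell_{n+1}/\ell_n-1|\le0.01,\qquad \xi_n\le0.001.$$

Start from $w_0=w_1=(s_0,0)$. By continuity, we can choose $s_0\in(0,\ell/100]$ so that $\max_{n\le N}|w_n|=\ell/100$. If $n<N$ and $|w_{n-1}|\le|w_n|$, then $|w_n|\le|\hat w_n|\le\ell_n/30$. By (3.7),
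$$|w_{n+1}|\ge(\sqrt{30}-3)|\hat w_n|\ge|w_n|.$$
Thus $|w_{N-1}|\le|w_N|=\ell/100$.

Let $\{x_n\}$ be a coordinate sequence with $|x_N|=|w_N|$. We claim that, for $n\ge N$,
$$|w_n|\le0.27\ell_n,\quad |w_{n-1}|\le0.3\ell_n,\quad |x_n|\ge0.01\ell_n,\quad x_{n-1}\operatorname{sign}(x_n)\le|x_n|.$$
This holds at $N$. If it holds at $n$, then $|\hat w_n|\le0.9\ell_n\le\ell$, and $\hat x_n$ has the sign of $x_n$ and modulus at least $0.01\ell_n$.

The function $\sqrt t-t$ takes values in $[0,1/4]$ on $[0,1]$, and exceeds $0.048$ on $[0.01,0.9]$. So (3.7) gives $|w_{n+1}|\le0.252\ell_n$. It also shows that $x_{n+1}$ has the opposite sign to $x_n$, with $|x_{n+1}|\ge0.046\ell_n$. This proves the claim.

For $N\le n\le2N$, we conclude that
$$r_n\ge|F(\hat x_n)|-|\hat w_n|\ge0.1\ell_n/\xi_n-\ell_n\ge c\,\xi_N^{\nu/(1-\nu)}.$$
Squaring and summing completes the proof. □

### 3.2. Upper bounds

From now on, $G_n=A\hat w_n+\theta_n\hat w_n$. With $p_n,g_n$ as in Lemma 2.4, we put
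$$x_n=w_n-p_n,\qquad \zeta_n=\hat w_n-p_{n+1},\qquad \Gamma_n=M\hat w_n-Mp_{n+1}+\theta_n\zeta_n.$$
Then
$$\langle\Gamma_n,\zeta_n\rangle\ge\theta_n\|\zeta_n\|^2,\qquad \|\Gamma_n\|\le(L+\theta_n)\|\zeta_n\|. \tag{3.8}$$
Within one step we omit the index $n$, and a prime denotes the index $n+1$.

**Proposition 3.4.** *Let $\nu\ge1/2$ and $\gamma>1$. A plain schedule with $\xi_n=L^{-1}\sqrt{\gamma/n}$ and $\theta_n=L\sqrt{\gamma/n}$ for large $n$ is admissible, and $\mathcal S_N=O(\log N)$. If $\nu>1/2$, then*
$$\sqrt{\mathcal S_N}\le L\sqrt{\gamma\log N}+C.$$
*If $\nu=1$, then also $\limsup\sqrt n\,r_n\le L\sqrt\gamma$ for each problem in the class.*

*Proof.* Use Lemma 2.4 with $h_n=\xi_n$, and put $\Delta_n=Dw_n-Dp_{n+1}$. Then $x'=x-\xi(\Delta+\Gamma)$ and $\zeta=x+\xi g$. By Lemma 2.2 and (3.8),
$$\|x'\|^2\le\|x\|^2-2\xi\theta\|\zeta\|^2-c\xi\|\Delta\|^{1+1/\nu}+\xi^2\|\Delta+\Gamma+g\|^2.$$

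Let $\eta=\xi^{\nu/(1-\nu)}$ if $\nu<1$, and $\eta=0$ if $\nu=1$. For each $\iota\in(0,1)$ and large $n$,
$$\|\Delta+\Gamma+g\|^2\le(1+\iota)L^2\|\zeta\|^2+C_\iota(\|\Delta\|^2+\|g\|^2),$$
$$\|\zeta\|^2\ge(1-\iota)\|x\|^2-C_\iota\xi^2\|g\|^2.$$
Also, for each $\iota'>0$ and large $n$,
$$\|\Delta\|^2\le\iota'\xi^{-1}\|\Delta\|^{1+1/\nu}+C_{\iota'}\eta^2.$$
Recall that $\xi\theta=L^2\xi^2=\gamma/n$. Choosing first $\iota$ and then $\iota'$ small, we obtain $\gamma_1>1$ such that
$$n\|x'\|^2+\|\Delta\|^2\le(n-\gamma_1)\|x\|^2+C(\eta^2+\|g\|^2). \tag{3.9}$$
Summing and using Lemma 2.4(ii),
$$N\|x_{N+1}\|^2+\sum_{n\le N}(\|x_n\|^2+\|\Delta_n\|^2)\le C+C\sum_{n\le N}\eta_n^2.$$
The right side is bounded if $\nu>1/2$, and is $O(\log N)$ if $\nu=1/2$. In particular, $w_n\to w^*$.

By Lemma 2.4(i),
$$r_n\le\theta_n+C(\|g_n\|+\|x_n\|+\|\Delta_n\|).$$
Minkowski's inequality now gives the bounds on $\mathcal S_N$.

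If $\nu=1$, then (3.9) shows that $n\|x_{n+1}\|^2$ converges. Its limit is zero because $\sum\|x_n\|^2<\infty$. Since $\|\Delta_n\|\le2\|\zeta_n\|$ and $n\|g_n\|^2\to0$, the last assertion follows. □

The next proof uses a Nesterov-type energy and averages of tangent planes [11]. As in [6, 12], it treats Hölder continuity as smoothness up to an additive error. The first energy controls the increments of the iterates. With inertia it does not give the required residual bound, so we use a second energy.

**Proposition 3.5.** *Let $\nu<1/2$, $0\le b\le1/2$ and $q=\nu(1+b)$, and suppose that $b+2q\le1$. A schedule satisfying*
$$\beta_n=1-n^{-b},\qquad \theta_n=80L\,n^{-q},\qquad \xi_n=\frac{n^{q-1-b}}{4L}\qquad\text{for large }n$$
*is admissible, and $\mathcal S_N=O(N^{1-2q})$.*

*Proof.* Note that $q<1/2$. Throughout, $n$ is large. Put $t=n^b$, $h=t\xi$ and $m=th$. Then
$$h\theta=\frac{20}n,\qquad m\theta=\frac{20t}n,\qquad m\le\frac\theta{320L^2},\qquad \xi^{\nu/(1-\nu)}\le C\theta. \tag{3.10}$$
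We use Lemma 2.4 with $\gamma=20$.

Let $d_n=w_n-w_{n-1}$ and $\chi=B(w',\hat w)$. Since $d'=\beta d-\xi G$,
$$\|d'\|^2-\beta^2\|d\|^2+\xi^2\|G\|^2=-2\xi\langle G,d'\rangle. \tag{3.11}$$
Convexity, Lemma 2.2 and Young's inequality give, for every $z$,
$$\Phi(w')-\Phi(z)\le\langle D\hat w,w'-z\rangle+\chi,\qquad \chi\le\frac\xi{64}\|G\|^2+C\xi\theta^2. \tag{3.12}$$

**Step 1. Convergence and a bound on the increments.** Define
$$\Psi_n(z)=\Phi(z)-\Phi(p')+\langle Mp'+\theta p',z-p'\rangle=B(z,p')+\langle g,z-p'\rangle,$$
$$\mu=2h(2t-1),\qquad T=t\|d\|^2+h^2\|G\|^2,\qquad e=x+(t-1)d,$$
$$V_n=\|e\|^2+t^2\|d\|^2+\mu\Psi_{n-1}(w).$$
Also put
$$\tilde e=x'+(t-1)d',\qquad \tilde V=\|\tilde e\|^2+t^2\|d'\|^2+\mu\Psi_n(w').$$

We have $\tilde e=e-h(G-g)$, so $\|\tilde e\|^2\le\|e\|^2-2h\langle G-g,\tilde e\rangle$. Add $t^2$ times (3.11) to this inequality. By (3.12) with $z=p'$ and $z=w$,
$$\langle G-g,x'\rangle\ge B(w',p')+\langle\Gamma,x'\rangle-\chi,$$
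$$\langle G,d'\rangle\ge\Psi_n(w')-\Psi_n(w)+\langle\Gamma,d'\rangle-\chi.$$
Using $(t-1)^2\le t^2-t$, we arrive at
$$\begin{aligned}\tilde V+2hB(w',p')+T\le{}&V_n+\mu\big(\Psi_n(w)-\Psi_{n-1}(w)\big)+4m\chi+2m\|g\|\|d'\|\\&-2h\langle\Gamma,x'+(2t-1)d'\rangle.\end{aligned} \tag{3.13}$$

We estimate the terms on the right. Since $t\|d'\|^2\le2T$ and $m\|g\|\le Ct/n$,
$$4m\chi+2m\|g\|\|d'\|\le T/8+Ct/n^2.$$
Next, $\|x'+(2t-1)d'-\zeta\|\le2(t\|d\|+h\|G\|)\le3\sqrt{tT}$. By (3.8) and (3.10), the last term in (3.13) is at most
$$-2h\theta\|\zeta\|^2+288L^2hm\|\zeta\|^2+T/8\le-\frac{20}n\|\zeta\|^2+T/8.$$

With $\upsilon_n=Mp_{n+1}+\theta_np_{n+1}$, Lemma 2.4 gives
$$\Psi_n(w)-\Psi_{n-1}(w)=-\Psi_{n-1}(p')+\langle\upsilon_n-\upsilon_{n-1},w-p'\rangle\le\frac Cn(\theta+\|w-p'\|).$$
Since $m^2\le Ct/n$, multiplying by $\mu$ gives at most $\|w-p'\|^2/n+Ct/n^2$.

It remains to pass from $\tilde V$ to $V_{n+1}$. We have $0\le t'-t\le t/n$ and $e'=\tilde e+(t'-t)d'$. Hence
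$$(1+1/n)^2\|e'\|^2\le\|\tilde e\|^2+\frac8n\|x'\|^2+\frac{Ct^2}n\|d'\|^2.$$
Also, $|(1+1/n)^2\mu'-\mu|\le Cm/n$ and $|\Psi_n(w')|\le B(w',p')+C\theta\|x'\|$. Therefore
$$(1+1/n)^2V_{n+1}\le\tilde V+\frac9n\|x'\|^2+\frac{Ct}n\big(T+hB(w',p')\big)+\frac{Ct}{n^2}.$$

Both $\|x'\|^2$ and $\|w-p'\|^2$ are at most $2\|\zeta\|^2+2T$, and $t/n\to0$. Combining the estimates gives
$$(n+1)^2V_{n+1}+\tfrac12n^2T_n\le n^2V_n+Ct_n.$$
Since $\mu\Psi_{n-1}(w)\ge-C(t/n)\|x\|$, we also have
$$V_n\ge\tfrac18(\|x\|^2+t^2\|d\|^2)-Ct^2/n^2.$$
Summation now yields
$$\|x_n\|^2+t_n^2\|d_n\|^2\le\frac{Ct_n}n,\qquad \sum_{n\le N}n^2T_n\le CNt_N. \tag{3.14}$$
Thus $w_n\to w^*$ and $\|\hat w_n\|\le C$.

**Step 2. A weighted bound on the residuals.** We show that
$$\sum_{n\le N}t_n\theta_n^{-2}\|G_n\|^2\le CNt_N. \tag{3.15}$$
For $b=0$, this is contained in (3.14). Let $b>0$, and put $\tau=1/(2t)$.

Starting from the tangent plane of $\Phi$ at $\hat w_{n_1}$, for a fixed large $n_1$, define affine minorants of $\Phi$ by
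$$\psi_{n+1}(z)=(1-\tau)\psi_n(z)+\tau\big(\Phi(\hat w)+\langle D\hat w,z-\hat w\rangle\big).$$
Let $s_n$ be the gradient of $\psi_n$, and put
$$Q=\Phi(w)-\psi_n(w)\ge0,\qquad \varphi=M\hat w+\theta\hat w,\qquad \bar d=-2h(s+\varphi)-d.$$
The second energy is
$$U=2\xi Q+\|d\|^2+\|\bar d\|^2,$$
and $U_{n_1}\le C$. To record errors, let
$$Y=\tau\|\bar d-d\|^2+\xi^2\|G\|^2,\qquad X=\|\bar d\|+\|d\|+\xi\|G\|+1/n.$$
Write $\mathcal E$ for any quantity of modulus at most $C(X^2/t^2+X\sqrt Y/t)$. Because $t\to\infty$, Young's inequality gives
$$|\mathcal E|\le Y/4+C(\|d\|^2+n^{-2})/t^2. \tag{3.16}$$
Because $b\le1/2$, we have
$$1/n\le1/t^2,\qquad h^2t=hm\le C/t^2. \tag{3.17}$$

Now $Q'=(1-\tau)(\Phi(w')-\psi_n(w'))+\tau\chi$. By (3.12),
$$(1+\tau)Q'\le Q+\langle D\hat w-s,d'\rangle+2\chi,\qquad D\hat w-s=G+\frac{\bar d+d}{2h}.$$
Multiply by $2\xi$ and add (3.11). Since $\beta=1-2\tau$ and $d'=d+O(X/t+\sqrt Y)$, we get
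$$\begin{aligned}2\xi(1+\tau)Q'+\|d'\|^2+\xi^2\|G\|^2&\le2\xi Q+\beta^2\|d\|^2+2\tau\langle\bar d+d,d'\rangle+4\xi\chi\\&=2\xi Q+\|d\|^2+\tau\big(\|\bar d\|^2-\|d\|^2-\|\bar d-d\|^2\big)+4\xi\chi+\mathcal E.\end{aligned} \tag{3.18}$$

Next, $s'+\varphi=(1-\tau)(s+\varphi)+\tau G$. Consequently,
$$-2h(s'+\varphi)-d'=(1-\tau)\bar d+\tau d=:\tilde d,$$
and so
$$\bar d'=\tilde d-2h'(\varphi'-\varphi)+O(X/n).$$
The vector $\hat w'-\hat w=\beta'd'-\xi G$ has norm $O(X)$, and it differs from $\tilde d$ by $O(\sqrt{tY}+X/t)$. Since $M$ is Lipschitz and monotone and $\hat w$ is bounded,
$$\|\varphi'-\varphi\|\le CX,\qquad \langle\varphi'-\varphi,\hat w'-\hat w\rangle\ge-C\theta X/n.$$
Hence
$$-4h'\langle\varphi'-\varphi,\tilde d\rangle\le CX/n^2+ChX\big(\sqrt{tY}+X/t\big).$$
By (3.17), the right side is of type $\mathcal E$, as are $h^2X^2$ and $X^2/n$. Convexity of the squared norm then gives
$$\|\bar d'\|^2\le(1-\tau)\|\bar d\|^2+\tau\|d\|^2+\mathcal E. \tag{3.19}$$

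Add (3.18) and (3.19). We have $\xi'\le\xi$ and $4/n\le\tau$, and $(\|d'\|^2+\|\bar d'\|^2)/n$ is of type $\mathcal E$. Using (3.12) and (3.16), we obtain
$$(1+4/n)U'+\tfrac12\xi^2\|G\|^2\le U+C(\|d\|^2+n^{-2})/t^2.$$
Multiply by $n^2t^3$. Consecutive values of this weight have ratio at most $1+4/n$, and $n^2t^3\xi^2=400t/\theta^2$. Summation gives
$$\sum_{n\le N}t_n\theta_n^{-2}\|G_n\|^2\le C+C\sum_{n\le N}\big(n^2t_n\|d_n\|^2+t_n\big).$$
Together with (3.14), this proves (3.15).

**Step 3. Conclusion.** Since $r_n\le\|G_n\|+C\theta_n$, (3.15) gives
$$\sum_{N/2<n\le N}r_n^2\le CN^{1-2q}.$$
As $q<1/2$, summing over dyadic blocks completes the proof. □

*Proof of Theorem 3.1.* Parts (i) and (ii) follow from Propositions 3.2(i) and 3.4.

Let $\nu<1/2$, and take an admissible schedule with power steps of order $n^{-a}$. We may assume that $\sigma<1$. For $\sigma<\sigma'<1$, Hölder's inequality gives, in the test problem,
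$$\sum_{n=N}^{2N}\xi_n^{1/2}r_n^{3/2}=O\big(N^{(1+3\sigma'-2a)/4}\big),\qquad \sum_{n=N}^{2N}\xi_nr_n=O\big(N^{(1+\sigma'-2a)/2}\big).$$
Also $\sum r_n^2/n<\infty$. Proposition 3.2(ii) therefore forces $2a\le1+3\sigma$. If $\sup\beta_n<1$, it forces $2a\le1+\sigma$.

On the other hand, Proposition 3.3 gives $2a\ge(1-\sigma)(1-\nu)/\nu$. Eliminating $a$ yields $\sigma\ge(1-2\nu)/(1+2\nu)$ in general, and $\sigma\ge1-2\nu$ if $\sup\beta_n<1$.

For the upper bounds, apply Proposition 3.5. Take $b=0$ in (iii). In (iv), take $b=(1-2\nu)/(1+2\nu)$ if $\nu\ge1/6$, and $b=1/2$ if $\nu<1/6$. □

**Corollary 3.6.** *For $\nu=1$,*
$$\inf_{\text{schedules}}\ \sup_{\mathcal C(1,\lambda)}\ \limsup_{n\to\infty}\sqrt n\,r_n=1+\lambda,$$
*and the infimum over plain schedules is the same.*

*Proof.* The upper bound is in Proposition 3.4. For the lower bound, use the test problem. There is nothing to prove unless $r_n\to0$. In that case $\hat w_n\to(u^*,v^*)$ by (3.2). Since $w_n=(\hat w_n+\beta_nw_{n-1})/(1+\beta_n)$, the sequence $\{w_n\}$ has the same limit. Proposition 3.2(i) now applies. □

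*Remark 3.1.* The test problem does not depend on the schedule. Hence Proposition 3.2(i) and the lower bound in Corollary 3.6 also cover parameters in $(0,1)$ that are chosen from the iterates by any rule.

## 4. Examples

The examples in this section are analytic; no numerical experiments are reported.

**Example 4.1.** Let $\mathcal H=L^2(0,1)$, let $K$ be a monotone linear integral operator of norm at most $\lambda$, and let
$$Fu=\tfrac12|u|^{1/4}\operatorname{sign}u-f_0,\qquad f_0\in\mathcal H.$$
This map is the gradient of a convex functional. By Jensen's inequality, it is $1/4$-Hölder with constant at most $1$. Suppose that condition 3 of Definition 2.1 holds. By Proposition 3.5, the choice
$$\beta_n=1-n^{-1/3},\qquad \xi_n=\frac1{4Ln},\qquad \theta_n=80Ln^{-1/3}\qquad(n\text{ large})$$
gives a root-mean-square residual $\sqrt{S_N/N}=O(N^{-1/3})$.

On $\mathcal C(1/4,\lambda)$, no admissible schedule with power steps guarantees a better power of $N$. If $\beta_n\to0$, as in Theorem 1.1, no power better than $N^{-1/4}$ can be guaranteed.

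**Example 4.2.** Some restriction on the range of the parameters is necessary. Take $\theta_n=0$, and repeat the three pairs
$$(\beta_n,\xi_n)=(0,2s),\quad(-\tfrac12,\tfrac s2),\quad(1,0).$$
One cycle sends $w$ to $w-sA(w-sAw)$, which is the extragradient step [8]. In the test problem, it multiplies the squared error by $1-L^2s^2+L^4s^4$. The convergence is therefore geometric for $0<s<1/L$.

## 5. Table

Table 1. Best growth of $\mathcal S_N$ over admissible schedules. The first row gives an infimum of leading constants. The last two rows assume power steps.

| Hölder exponent | Without inertia | With inertia allowed |
|---|---|---|
| $1/2<\nu\le1$ | $(1+\lambda)^2\log N$ | $(1+\lambda)^2\log N$ |
| $\nu=1/2$ | order $\log N$ | order $\log N$ |
| $1/6\le\nu<1/2$ | exponent $1-2\nu$ | exponent $\frac{1-2\nu}{1+2\nu}$ |
| $0<\nu<1/6$ | exponent $1-2\nu$ | exponent in $\left[\frac{1-2\nu}{1+2\nu},\,1-3\nu\right]$ |

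## 6. Conclusion

On the classes $\mathcal C(\nu,\lambda)$, and among admissible schedules with power steps, inertia improves the exponent of the worst-case mean-square residual of Algorithm (1.2) exactly when $\nu<1/2$. The improvement requires inertial coefficients that come arbitrarily close to $1$. For $\nu>1/2$, inertia does not improve even the leading constant, whatever the step sizes in $(0,1)$.

These are asymptotic worst-case statements, and they do not exclude gains on individual problems. Two questions remain open: the exact inertial exponent for $\nu<1/6$, and the optimal exponents for $\nu<1/2$ when the steps are not of power type.
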